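# Sampling at the Cost of Optimization: Mini-Batches Without a Bottleneck for Log-Concave Posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether sampling a posterior from mini-batches must cost more than minimizing its potential. Our main result reduces sampling to convex optimization. Every strongly log-concave distribution on $\mathbb R^d$ with condition number $\kappa$ can be sampled to relative entropy $\varepsilon$ per coordinate by solving $\mathrm{poly}(1/\varepsilon,\log\kappa d)$ convex programs built from copies of the potential. The key step is an implicit mass matrix, learned from $O(\log\log(\kappa d/\varepsilon))$ randomly perturbed minimizations, which rounds the target in all but a small fraction of directions. With $K$ convex mini-batches the sampler makes $(K+\sqrt{K\kappa})\,\mathrm{poly}(1/\varepsilon)$ batch queries, up to polylogarithmic factors, in every dimension. This is the optimal rate of finite-sum minimization.

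## 1 INTRODUCTION

Hamiltonian Monte Carlo (HMC) draws from a density $\pi\propto e^{-U}$ by simulating a mechanical system with potential $U$ (Neal, 2011). On large datasets $U=\sum_{i=1}^KU_i$ is a sum over mini-batches, and scalable samplers read one batch per step (Welling and Teh, 2011; Chen et al., 2014). There are long-standing doubts about how much this saves (Betancourt, 2015; Johndrow et al., 2020). Franzese et al. (2021) model mini-batching as an operator splitting. For an integrator of order $p$ and step size $\eta$ they obtain an ergodic error $O(\eta^{\min(p,2)})$, which they interpret as a bottleneck.

The question behind that analysis is what accuracy costs in batch evaluations. For minimization the answer is known. Up to logarithms, $K+\sqrt{K\kappa}$ batch gradients are sufficient and necessary, where $\kappa$ is the condition number (Lin et al., 2015; Woodworth and Srebro, 2016).

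Known sampling bounds are larger. For total variation, Lee et al. (2021) and Chen et al. (2026) obtain $\tilde O(K+\kappa\sqrt{Kd})$, and the latter ask for the optimal finite-sum complexity. For Wasserstein error relative to the size of the target, Shen and Lee (2019) remove the dimension, but use at least $\kappa$ full gradients. Accelerated samplers use $\tilde O(\sqrt\kappa\,d^{1/4})$ full gradients from a warm start (see Zhou and Suzuki, 2026, Table 1). OpenAI (2026) obtains $d^{o(1)}$ full gradients for $\kappa\le2$. To our knowledge, no sampler in the literature matches the minimization rate without a power of $d$, even at constant accuracy per coordinate.

Our main contribution (Sections 2 and 3) is a general reduction. At any fixed accuracy per coordinate, polylogarithmically many convex minimizations produce a sample. Sampling by perturbed minimization is exact for Gaussians (Papandreou and Yuille, 2010), but otherwise needs a correction (Bardsley et al., 2014). Proximal Langevin methods also minimize at each step (Bernton, 2018; Wibisono, 2018; Salim and Richtárik, 2020), but their bounds are polynomial in the dimension or the conditioning. We remove both dependences by constructing a suitable mass matrix.

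Our second contribution (Section 4) is the consequence for mini-batches. The batches are used only inside the minimizations, where their error decays geometrically. They therefore impose no limit on the accuracy, and the sampler inherits the cost $K+\sqrt{K\kappa}$.

## 2 SAMPLING THROUGH CONVEX PROGRAMS

Let $U\in C^2(\mathbb R^d)$ satisfy
$$\mu I\preceq\nabla^2U\preceq LI,\qquad \kappa=L/\mu,\tag{1}$$
and let $\theta^*$ be its minimizer.

**Definition 1.** A *program of size $s$* is a problem
$$\min_{w_1,\dots,w_m\in\mathbb R^d}\ \sum_{e=1}^s\omega_e f_e(v_e),\qquad v_e=b_e+\sum_{j=1}^m a_{ej}w_j .$$
Here $\omega_e>0$ and $a_{ej}$ are scalars, and $b_e\in\mathbb R^d$. Each $f_e(v)$ is $U(v)$, or $\frac\mu2|v|^2$, or $\frac12\langle v,\nabla^2U(\theta_e)v\rangle$ for a given point $\theta_e$. The solution is the optimal list $(v_e)$, which is unique.

**Theorem 1.** *Let $0<\varepsilon\le1$ and $\Lambda=\log(4\kappa d/\varepsilon)$. Under (1), Algorithm 1 solves at most $(\Lambda/\varepsilon)^C$ programs, each of size at most $(\Lambda/\varepsilon)^C$, and draws at most that many Gaussian vectors. The law $\nu$ of its output satisfies*
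$$\mathrm{KL}(\nu\,\|\,\pi)\le\varepsilon d,\qquad \mathcal W_2^2(\nu,\pi)\le 2\varepsilon d/\mu .$$

Throughout, $C$ denotes a universal constant. No warm start is needed. The Gaussian vectors can themselves be generated by programs (Appendix C.2).

### 2.1 Error per coordinate

The Wasserstein bound follows from the entropy bound by Talagrand's inequality (Otto and Villani, 2000). It gives a bias of at most $\sqrt{2\varepsilon}$ for every $\sqrt{\mu/d}$-Lipschitz test function. An example is $d^{-1}\sum_j\phi_j(\sqrt\mu\,\theta_j)$ with $1$-Lipschitz $\phi_j$. The entropy bound is stronger because it is affine invariant. Gaussian approximations cannot meet it for small $\varepsilon$, as a product of non-Gaussian factors shows.

*Remark.* Strong convexity is not essential. Suppose $0\preceq\nabla^2U\preceq LI$ and $\mathbb E_\pi|\theta-\theta_0|^2\le\rho^2$. Add $\frac\mu2|\theta-\theta_0|^2$ to $U$, with $\mu=\varepsilon d/\rho^2$. By Jensen's inequality the new target has density at most $e^{\varepsilon d/2}$ relative to $\pi$. Theorem 1 then gives $\mathrm{KL}(\nu\|\pi)\le\frac32\varepsilon d$, with a number of programs polylogarithmic in $L\rho^2$.

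### 2.2 Replicas

From now on we rescale so that $\mu=1$, and normalize $U(\theta^*)=0$. We write $h$ for differential entropy, and identify a random variable with its law inside $h$, $\mathrm{KL}$ and $\mathcal W_2$.

The mode of $\pi$ may lie in a narrow corner, far from the bulk. We remove this difficulty with $k$ replicas whose common translation is left free. Put
$$E=\Big\{z\in(\mathbb R^d)^k:\sum_lz^l=0\Big\},\qquad n=\dim E=(k-1)d,\qquad W(z)=\min_{c\in\mathbb R^d}\sum_{l=1}^kU(c+z^l).$$
Let $c(z)$ be the minimizer, and let $\pi_W\propto e^{-W}$ on $E$. By the implicit function theorem $W$ is $C^2$, with
$$\langle v,\nabla^2W(z)v\rangle=\min_{c}\sum_l\big\langle v^l+c,\ \nabla^2U(c(z)+z^l)\,(v^l+c)\big\rangle.\tag{2}$$
Hence $I\preceq\nabla^2W\preceq\kappa I$. Moreover $W\ge W(0)=0$, and $W$ is invariant under the cyclic shift $\sigma$ of the replicas.

**Lemma 1.** *Let $z$ be random in $E$. Independently draw $l$ uniformly from $\{1,\dots,k\}$ and $\xi\sim\mathcal N(0,I_d)$. Then $\theta=c(z)+z^l+\xi/\sqrt{\kappa k}$ satisfies*
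$$\mathrm{KL}(\theta\|\pi)\le\frac1k\Big(\mathrm{KL}(z\|\pi_W)+\frac d2\log\kappa\Big).$$

The proof is in Appendix A.

## 3 AN IMPLICIT SPLITTING SCHEME AND ITS MASS MATRIX

For a positive definite operator $M$ on $E$, write $|v|_M^2=\langle v,Mv\rangle$ and
$$\mathrm{prox}_M(y)=\arg\min_{z\in E}\Big\{W(z)+\tfrac12|z-y|_M^2\Big\}.$$
With a large universal constant $C_0$, set
$$k=\lceil C_0\Lambda^2/\varepsilon\rceil,\quad J=\lceil\log_{4/3}\Lambda\rceil,\quad \Gamma_j=k^{36}\kappa^{(3/4)^j},\quad \eta=\tfrac16k^{-44},\quad T=6k^{94}.$$

**Algorithm 1.**

1. *Mass matrix.* Set $M_0=I$. For $j=0,\dots,J-1$, draw $y\sim\mathcal N(0,M_j^{-1})$, let $H_j=\nabla^2W(\mathrm{prox}_{M_j}(y))$, and set
$$M_{j+1}=\Gamma_j^{-1/4}M_j+\Gamma_j^{1/4}\big(H_j^{-1}+M_j^{-1}\big)^{-1}.\tag{3}$$
2. *Dynamics.* Set $M=M_J$ and $z_0=0$. For $t=1,\dots,T$, draw a standard Gaussian $\xi_t$ on $E$ and set
$$y_t=z_{t-1}+\sqrt{2\eta}\,M^{-1/2}\xi_t,\qquad z_t=\mathrm{prox}_{M/\eta}(y_t).$$
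3. *Output.* Draw $\tau$ uniformly from $\{1,\dots,T\}$. Return the point $\theta$ obtained from $z_\tau$ as in Lemma 1.

**Connection with HMC.** With momentum $p=M^{1/2}\xi_t$ and time step $s=\sqrt{2\eta}$, step 2 reads
$$z_t=z_{t-1}+sM^{-1}p-\tfrac{s^2}2M^{-1}\nabla W(z_t).$$
This is a leapfrog position update with mass matrix $M$ and full momentum refreshment, except that the force is evaluated at the end point.

**The matrices are never formed.** We have
$$|v|^2_{(H^{-1}+M^{-1})^{-1}}=\min_{w\in E}\big\{|w|_H^2+|v-w|_M^2\big\}.$$
By (2), (3) and induction, $\frac12|v|_{M_j}^2$ is a partial minimum of a sum of $(2^{j+1}-1)k$ quadratic terms of the kind in Definition 1. Each proximal step, together with its $c(z)$, is therefore one program of size at most $2^{J+1}k\le C\Lambda^3k$.

### 3.1 A reference ellipsoid

The analysis compares $M^{-1}$ with a covariance $S$ that the algorithm does not know.

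**Lemma 2.** *There is a positive definite $S$ on $E$ such that, for $G\sim\mathcal N(0,S)$ and $G^*\sim\mathcal N(0,S^{-1})$:*

*(a) $\mathbb E\,W(G)\le2n$;*

*(b) $\mathbb E\langle X,G^*\rangle\le k^2n$ for every random $X$, coupled arbitrarily with $G^*$, such that $\mathbb E(1+W(X)/n)^2\le9$.*

This follows from the classical $\ell$-position of a convex body (Appendix B.2).

Call $M$ *admissible* if $e^{-k/4}I\preceq M\preceq e^{k/4}I$. Let $r(M,\Gamma)$ be the number of eigenvalues of $M^{1/2}SM^{1/2}$ outside $[1/\Gamma,\Gamma]$.

**Proposition 1.** *Every $M_j$ is admissible, and $\mathbb E\,r(M_J,ek^{36})\le4nk^{-6}$.*

The proof is in Appendix B.3. Gaussian integration by parts shows that the Jacobian of a proximal step is close to the identity on most wide directions, and close to zero on most thin ones. Update (3) stiffens the thin directions. It shrinks the range of scales from $\Gamma$ to $k^9\Gamma^{3/4}$, apart from a few directions. The number of rounds is thus doubly logarithmic, which is why we can afford to double the size of the representation in each round.

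Iterative rounding by means of the $\ell$-position goes back to Milman's construction of $M$-ellipsoids; see Pisier (1989) and the algorithm of Dadush and Vempala (2013). The link between the Jacobian of a projection and Gaussian width appears in Amelunxen et al. (2014). We are not aware of a precedent for (3).

### 3.2 Convergence of the dynamics

**Proposition 2.** *Run step 2 with any fixed admissible $M$, and put $\Delta=k^2r(M,3k^{36})+6nk^{-4}$. Then*
$$\mathrm{KL}(z_\tau\|\pi_W)\le\Delta+k\sqrt{n\Delta}.$$

The proof is in Appendix B.4. It uses the gradient-flow method of Durmus et al. (2019). The chain need not mix in the badly scaled directions, because each of them contributes little free energy.

*Proof of Theorem 1.* Let $M$ be a random admissible matrix, independent of the noise in steps 2 and 3, with
$$\mathbb E\,r(M,3k^{36})\le5nk^{-6}.\tag{4}$$
Proposition 1 shows that $M_J$ qualifies. Then $\mathbb E\Delta\le11nk^{-4}$. Proposition 2, convexity of relative entropy and Jensen's inequality give $\mathrm{KL}(z_\tau\|\pi_W)\le4n/k$. By Lemma 1,
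$$\mathrm{KL}(\theta\|\pi)\le(4+\Lambda/2)\,d/k\le\varepsilon d/2.\tag{5}$$
The algorithm solves $J+T$ programs, whose size was bounded above. ∎

## 4 MINIBATCHES INSIDE THE SOLVER

A *batch query* returns $\nabla U_i(\theta)$ or $\nabla^2U_i(\theta)v$ for a chosen $i$, $\theta$ and $v$.

**Theorem 2.** *Let $U=\sum_{i=1}^KU_i$ be $\mu$-strongly convex, with $0\preceq\nabla^2U_i\preceq(L/K)I$. Suppose that each $\nabla^2U_i$ is $(\beta\mu^{3/2}/K)$-Lipschitz, and that a point $\theta_0$ with $\sqrt\mu\,|\theta_0-\theta^*|\le R$ is given, where $R\ge1$. Then the guarantee of Theorem 1 can be attained with at most*
$$\big(K+\sqrt{K\kappa}\big)\left(\frac{\log\big(4K\kappa dR(1+\beta)\big)}{\varepsilon}\right)^{C}$$
*batch queries. If the batches are not convex, but $\|\nabla^2U_i\|\le L/K$, the same holds with $K+K^{3/4}\sqrt\kappa$ in place of $K+\sqrt{K\kappa}$.*

The proof is in Appendix C. After an explicit change of variables, every program is again a sum of $K$ terms with condition number $\kappa$, however unequal its weights are.

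For $K=1$ the theorem gives a cold-start sampler whose cost is $\sqrt\kappa\,\mathrm{poly}(1/\varepsilon)$, up to polylogarithmic factors. No $d\times d$ matrix is stored. In exact arithmetic, gradients alone suffice (Appendix C.3).

**Comparison with minimization.** By Markov's inequality, a sampler with our guarantee returns a point within $O(\sqrt{d/\mu})$ of $\theta^*$ with probability $0.9$, starting from distance $R/\sqrt\mu$. It is thus also a minimization method, and cannot be cheaper than one. For minimization with batch gradients, $K+\sqrt{K\kappa}$ is optimal in high dimension (Woodworth and Srebro, 2016). That lower bound is stated without a condition on third derivatives, and we do not prove a separate one here.

**Details on the constants.** The exponent $C$ is large, as the value of $T$ shows. We chose all parameters as powers of $k$ to keep the proofs easy to check. The constant $\beta$ serves only to absorb the error of inexact minimization, and appears only inside a logarithm.

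## 5 CONCLUSIONS

At any fixed accuracy per coordinate, log-concave sampling reduces to convex minimization with polylogarithmic overhead. Acceleration and variance reduction then transfer to sampling in every dimension, and mini-batching creates no bottleneck.

The result has limits. It is a complexity theorem, and our parameters are not practical. It requires a log-concave target. It gives total variation error $\delta$ only by taking $\varepsilon=\delta^2/d$, which costs a power of $d$. Some loss is unavoidable in that metric, since polylogarithmically many gradients do not suffice even for $\kappa=2$ (Zhou and Suzuki, 2026). The optimal dependence on $\varepsilon$ remains open.

## A ADDITIONAL DERIVATIONS FOR SECTION 2

### Proof of Lemma 1

Use orthonormal coordinates $(z,t)\in E\times\mathbb R^d$ on $(\mathbb R^d)^k$, given by $x^l=z^l+t/\sqrt k$. Let $V(x)=\sum_lU(x^l)$. As a function of $t$, $V$ has Hessian between $I$ and $\kappa I$. Its minimum is $W(z)$, attained at $\sqrt k\,c(z)$. Therefore $\int e^{-V}\le(2\pi)^{d/2}\int_Ee^{-W}$.

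Take $t=\sqrt k\,c(z)+\xi/\sqrt\kappa$. Then
$$\mathbb EV(x)\le\mathbb EW(z)+\tfrac d2,\qquad h(x)=h(z)+\tfrac d2\log(2\pi e/\kappa).$$
Since $\mathrm{KL}(x\|\pi^{\otimes k})=\mathbb EV(x)-h(x)+\log\int e^{-V}$, we obtain
$$\mathrm{KL}(x\|\pi^{\otimes k})\le\mathrm{KL}(z\|\pi_W)+\tfrac d2\log\kappa .$$
The left side is at least $\sum_l\mathrm{KL}(x^l\|\pi)$. By convexity this sum is at least $k\,\mathrm{KL}(\theta\|\pi)$. ∎

## B ADDITIONAL DERIVATIONS FOR SECTION 3

### B.1 Technical conventions

We have $J\le C\Lambda$ and $\log k\le\log(2C_0)+3\Lambda$. So for any prescribed constant $C_1$, a large enough $C_0$ ensures
$$J\log(2k^9)+\log\kappa\le\frac k4,\qquad \kappa k^4n^2\le e^{k/4},\qquad C_1\log(n+1)\sqrt{\log(e\kappa)}\le k.\tag{6}$$
We also use $J+1\le k$, and that $k$ exceeds any fixed constant.

Working *in $M$-coordinates* means applying the map $z\mapsto M^{1/2}z$. It replaces $M$ by $I$, $W$ by $W\circ M^{-1/2}$, and $S$ by $M^{1/2}SM^{1/2}$. We keep the names $W$ and $S$. Both parts of Lemma 2 and all relative entropies are unchanged.

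Below, $\xi$ is a standard Gaussian on $E$. For a Lipschitz map $F$ and a symmetric matrix $A$, integration by parts gives
$$\mathbb E\langle F(\xi),A\xi\rangle=\mathbb E\,\mathrm{tr}\big(A\,DF(\xi)\big).\tag{7}$$

### B.2 Proof of Lemma 2

We use the following theorem of Lewis, Figiel–Tomczak-Jaegermann and Pisier (Pisier, 1989, Chapters 2 and 3). For every norm on an $n$-dimensional Euclidean space there is a positive definite $S_0$ such that
$$\mathbb E\|G_0\|^2=1,\qquad\big(\mathbb E\|G_0^*\|_*^2\big)^{1/2}\le Cn\log(n+1).$$
Here $G_0\sim\mathcal N(0,S_0)$, $G_0^*\sim\mathcal N(0,S_0^{-1})$, and $\|\cdot\|_*$ is the dual norm.

Apply it to the norm with unit ball $\{z:W(z)\le n,\ W(-z)\le n\}$. Put $S=S_0/b^2$ with $b=C\sqrt{\log(e\kappa)}$.

*(a)* On the unit ball we have $W\le n$ and $|z|^2\le2n$. Hence $W(z)\le\kappa n\|z\|^2$ everywhere. Gaussian concentration gives $\mathbb P(\|G_0\|>1+t)\le e^{-t^2/2}$. If the constant in $b$ is large enough, then
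$$\mathbb EW(G)\le n+\kappa n\,\mathbb E\big[\|G\|^2\mathbf 1_{\|G\|>1}\big]\le2n.$$

*(b)* On $E$ we have $\sum_{j=0}^{k-1}\sigma^j=0$. Thus $-z/(k-1)$ is an average of shifts of $z$, and $W(-z/(k-1))\le W(z)$. Also $W(tz)\le tW(z)$ for $0\le t\le1$. Applying these two facts to $z/(1+W(z)/n)$ yields
$$\|z\|\le k\,(1+W(z)/n).$$
By Cauchy–Schwarz and (6),
$$\mathbb E\langle X,G^*\rangle\le3k\cdot b\cdot Cn\log(n+1)\le k^2n.\qquad∎$$

We record two consequences in the original coordinates. Part (a) and $W\ge|z|^2/2$ give the first bound below. Part (b) with $X=\xi/\sqrt\kappa$ and $G^*=S^{-1/2}\xi$ gives the second:
$$\mathrm{tr}\,S\le4n,\qquad\mathrm{tr}\,S^{-1/2}\le\sqrt\kappa\,k^2n.\tag{8}$$
The moment condition holds because $W(X)\le|\xi|^2/2$ and $\mathbb E(1+|\xi|^2/(2n))^2\le3$.

By (6) and (8), in $M$-coordinates for any admissible $M$,
$$S\succeq e^{-k/2}I,\qquad e^{-k/4}I\preceq\nabla^2W\preceq e^{k/2}I.\tag{9}$$

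### B.3 Proof of Proposition 1

From (3), $\Gamma_j^{-1/4}M_j\preceq M_{j+1}\preceq2\Gamma_j^{1/4}M_j$. Admissibility follows from the first inequality in (6).

Put $D=k^9$, so that $\Gamma_0=D^4\kappa$ and $\Gamma_{j+1}=D\Gamma_j^{3/4}$. By (8),
$$r(M_0,\Gamma_0)\le\frac{\mathrm{tr}\,S}{\Gamma_0}+\frac{\mathrm{tr}\,S^{-1/2}}{\sqrt{\Gamma_0}}\le\frac{2k^2n}{D-1}.$$
We show that each round adds at most the same amount in expectation. Condition on $M_j$, work in $M_j$-coordinates, and write $\Gamma=\Gamma_j$.

**Two trace inequalities.** Let $x=\mathrm{prox}_I(\xi)$, so that $\xi-x=\nabla W(x)$. The Jacobian of $\xi\mapsto x$ is $P=(I+H_j)^{-1}$, and $0\preceq P\preceq I$.

Comparing $x$ with $0$ in the proximal problem gives $W(x)\le|\xi|^2/2$. By (7) and Lemma 2(b),
$$\mathbb E\,\mathrm{tr}(PS^{-1/2})=\mathbb E\langle x,S^{-1/2}\xi\rangle\le k^2n.\tag{10}$$
For $G=S^{1/2}\xi$, convexity gives
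$$\langle\xi-x,G\rangle\le W(G)-W(x)+\langle\xi-x,x\rangle\le W(G)+|\xi|^2/4 .$$
By (7) and Lemma 2(a),
$$\mathbb E\,\mathrm{tr}\big((I-P)S^{1/2}\big)\le\tfrac94n\le k^2n.\tag{11}$$

**Counting eigenvalues.** In these coordinates (3) reads $M_{j+1}=\Gamma^{-1/4}(I+\sqrt\Gamma(I-P))$. So $M_{j+1}^{1/2}SM_{j+1}^{1/2}$ has the same eigenvalues as $\Gamma^{-1/4}A$, where
$$A=S+\sqrt\Gamma\,S^{1/2}(I-P)S^{1/2}.$$
Let $r^+$ and $r^-$ count the eigenvalues of $S$ above $\Gamma$ and below $1/\Gamma$.

Compress $A$ to the spectral subspace $\{S\le\Gamma\}$, which has codimension $r^+$. The first term is at most $\Gamma I$ there. The second is positive semidefinite. Its trace is at most $\Gamma\,\mathrm{tr}((I-P)S^{1/2})$, because $S\mathbf 1_{S\le\Gamma}\preceq\sqrt\Gamma S^{1/2}$. By interlacing,
$$\#\{\text{eigenvalues of }A\text{ above }D\Gamma\}\le r^++\frac{\mathrm{tr}((I-P)S^{1/2})}{D-1}.$$

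For $p\in[0,1]$, convexity in $p$ gives $(1+\sqrt\Gamma(1-p))^{-1}\le p+\Gamma^{-1/2}$. Hence
$$A^{-1}\preceq\Gamma^{-1/2}S^{-1}+S^{-1/2}PS^{-1/2}.$$
Compress to $\{S\ge1/\Gamma\}$, which has codimension $r^-$. The first term is at most $\sqrt\Gamma I$ there, and the second has trace at most $\sqrt\Gamma\,\mathrm{tr}(PS^{-1/2})$. Therefore
$$\#\{\text{eigenvalues of }A^{-1}\text{ above }D\sqrt\Gamma\}\le r^-+\frac{\mathrm{tr}(PS^{-1/2})}{D-1}.$$

All other eigenvalues of $\Gamma^{-1/4}A$ lie in $[1/\Gamma_{j+1},\Gamma_{j+1}]$. By (10), (11) and induction,
$$\mathbb E\,r(M_J,\Gamma_J)\le\frac{2(J+1)k^2n}{D-1}\le4nk^{-6}.$$
Finally, $\Gamma_J\le k^{36}\kappa^{1/\Lambda}\le ek^{36}$. ∎

### B.4 Proof of Proposition 2

Work in $M$-coordinates. Put
$$\Gamma=3k^{36},\qquad r=r(M,\Gamma),\qquad\lambda=\frac1{\eta T}=k^{-50},\qquad Z=\int_Ee^{-W}.$$
We first show that confining the target and adding noise to it both cost little free energy.

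**Lemma 3.** *There is a law $\nu_*$ with*
$$\mathrm{KL}(\nu_*\|\pi_W)+\tfrac\lambda2\mathbb E_{\nu_*}|z|^2\le\Delta_1:=\tfrac12k^2r+2nk^{-4}.$$

*Proof.* Express the shift $\sigma$ in the present coordinates, and let $q(z)=\sum_{j=0}^{k-1}|\sigma^jz|^2\ge|z|^2$. For $t>0$ define
$$\nu_t=Z_t^{-1}e^{-W-tq/2}.$$
This law is shift invariant. Its mean is a fixed vector of $\sigma$ in $E$, and so it is zero. If $\Sigma_t$ is its covariance, then
$$-\frac{d}{dt}\log Z_t=\tfrac12\mathbb E_{\nu_t}q=\tfrac k2\,\mathrm{tr}\,\Sigma_t.\tag{12}$$

The potential $V=W+tq/2$ is $t$-strongly convex. By Caffarelli's (2000) contraction theorem, $\nu_t$ is the law of $X=\nabla\varphi(\xi)$ for some $\varphi$ with $0\preceq\nabla^2\varphi\preceq t^{-1/2}I$. The Gaussian Poincaré inequality gives
$$\Sigma_t\preceq\mathbb E(\nabla^2\varphi)^2\preceq t^{-1/2}\,\mathbb E\nabla^2\varphi\preceq t^{-1}I.$$

We check the moment condition of Lemma 2(b). Since $V(z/2)\le V(z)/2$, we have $\int e^{-V/2}\le2^n\int e^{-V}$. Thus $\mathbb Ee^{W(X)/2}\le2^n$, and Jensen's inequality gives $\mathbb Ee^{W(X)/(2n)}\le2$. As $(1+w)^2\le4e^{w/2}$ for $w\ge0$, the condition holds. By (7),
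$$\mathrm{tr}(S^{-1/2}\Sigma_t)\le t^{-1/2}\,\mathbb E\langle X,S^{-1/2}\xi\rangle\le t^{-1/2}k^2n.$$

Split the trace of $\Sigma_t$ between the spectral subspaces $\{S>\Gamma\}$ and $\{S\le\Gamma\}$. This gives
$$\mathrm{tr}\,\Sigma_t\le r/t+\sqrt{\Gamma/t}\;k^2n .$$
We use this bound for $e^{-k}\le t\le\lambda$. For $t\le e^{-k}$ we use $\Sigma_t\preceq e^{k/4}I$, which follows from the strong convexity in (9). Integrating (12),
$$\log\frac Z{Z_\lambda}\le\frac k2\Big(e^{-3k/4}n+kr+2\sqrt3\,k^{-5}n\Big)\le\Delta_1 .$$
The left side equals $\mathrm{KL}(\nu_\lambda\|\pi_W)+\frac\lambda2\mathbb E_{\nu_\lambda}q$. Take $\nu_*=\nu_\lambda$. ∎

**Lemma 4.** *For every square-integrable $X$ independent of $\xi$,*
$$\mathbb EW(X)-h(X+\sqrt{2\eta}\,\xi)+\log Z\ge-\Delta_2,\qquad\Delta_2:=\tfrac14kr+4nk^{-4}.$$

*Proof.* Put $a=k^{-4}$, so that $2\eta=a^2/\Gamma$. Let $X'=(1-a)X+aG$, with $G\sim\mathcal N(0,S)$ independent of $X$. By convexity and Lemma 2(a),
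$$\mathbb EW(X')\le\mathbb EW(X)+2an.$$

Let $N$ be an independent centered Gaussian with covariance $a^2\min(S,1/\Gamma)$, where the minimum is taken eigenvalue by eigenvalue. Adding independent noise increases entropy, so
$$h(X')=n\log(1-a)+h\big(X+\tfrac a{1-a}G\big)\ge-2an+h(X+N).$$

The variable $X+\sqrt{2\eta}\,\xi$ can be obtained from $X+N$ by adding independent noise. Its mutual information with $X$ is therefore smaller. Writing $s_i$ for the eigenvalues of $S$ and using (9),
$$h(X+\sqrt{2\eta}\,\xi)-h(X+N)\le h(\sqrt{2\eta}\,\xi)-h(N)=\tfrac12\sum_i\log_+\frac1{\Gamma s_i}\le\frac{kr}4.$$

Insert the three bounds into $0\le\mathrm{KL}(X'\|\pi_W)=\mathbb EW(X')-h(X')+\log Z$. ∎

**The telescoping inequality.** For every $v$, the proximal step satisfies
$$2\eta\,\big(W(z_t)-W(v)\big)+|y_t-z_t|^2\le|y_t-v|^2-|z_t-v|^2 .$$
Take $v\sim\nu_*$, optimally coupled with $y_t$, and put $e_t=\mathbb E|y_t-z_t|^2/(2\eta)$. Then
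$$2\eta\big(\mathbb EW(z_t)-\mathbb E_{\nu_*}W+e_t\big)\le\mathcal W_2^2(y_t,\nu_*)-\mathcal W_2^2(z_t,\nu_*).$$
The noise step is the heat flow run for time $\eta$. Its evolution variational inequality (Durmus et al., 2019, Lemma 5) states that
$$2\eta\big(h(\nu_*)-h(y_t)\big)\le\mathcal W_2^2(z_{t-1},\nu_*)-\mathcal W_2^2(y_t,\nu_*).$$

Add the two inequalities and sum over $t$. Using $z_0=0$ and Lemma 3, we get
$$\bar F+\bar e\le\Delta_1,\qquad\text{where}\quad\bar F=\frac1T\sum_{t=1}^T\big(\mathbb EW(z_t)-h(y_t)+\log Z\big),\quad\bar e=\frac1T\sum_{t=1}^Te_t .$$
Since $W(z_0)=0\le W(z_T)$, we have $\sum_t\mathbb EW(z_t)\ge\sum_t\mathbb EW(z_{t-1})$. Lemma 4 with $X=z_{t-1}$ then gives $\bar F\ge-\Delta_2$. Consequently
$$\bar F\le\Delta,\qquad\bar e\le\Delta_1+\Delta_2\le\Delta.\tag{13}$$

**Entropy lost in the proximal step.** The map $y_t\mapsto z_t$ is a $C^1$ diffeomorphism with Jacobian $P_t=(I+\eta\nabla^2W(z_t))^{-1}$. Apply (7) in the variable $\xi_t$, followed by Cauchy–Schwarz:
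$$\sqrt{2\eta}\;\mathbb E\,\mathrm{tr}(I-P_t)=\mathbb E\langle y_t-z_t,\xi_t\rangle\le\sqrt{2\eta\,e_t\,n}.$$
For $0\le x\le e^{k/2}$ we have
$$\log(1+x)\le\big(1+\log(1+x)\big)\frac x{1+x}\le\frac{kx}{1+x}.$$
By (9), this applies to the eigenvalues of $\eta\nabla^2W$. Therefore
$$h(y_t)-h(z_t)=\mathbb E\log\det P_t^{-1}\le k\,\mathbb E\,\mathrm{tr}(I-P_t)\le k\sqrt{ne_t}.$$
By convexity of relative entropy and (13),
$$\mathrm{KL}(z_\tau\|\pi_W)\le\frac1T\sum_t\mathrm{KL}(z_t\|\pi_W)\le\bar F+k\sqrt{n\bar e}\le\Delta+k\sqrt{n\Delta}.\qquad∎$$

## C ADDITIONAL DERIVATIONS FOR SECTION 4

### C.1 Solving a program with mini-batches

We use the following known result (Lin et al., 2015; Lan et al., 2019). Let $F=\sum_{i=1}^KF_i$ be $1$-strongly convex, with each $F_i$ convex and $(\kappa/K)$-smooth. From any $w^0$, a randomized first-order method finds $\hat w$ with
$$\mathbb E|\hat w-w^*|^2\le\delta^2|w^0-w^*|^2,$$
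using $(K+\sqrt{K\kappa})\log^C(4K\kappa/\delta)$ component gradients. If the $F_i$ are not convex, the same holds with $K+K^{3/4}\sqrt\kappa$ (Allen-Zhu, 2018). Write $\mathcal K$ for whichever factor applies.

Given a program, make a scalar linear change of the variables $w_j$, discarding redundant ones, so that
$$\sum_e\omega_ea_{ej}a_{ej'}=\delta_{jj'}.$$
The Hessian of the objective is $\sum_e\omega_e\,a_ea_e^\top\otimes\nabla^2f_e$, which is now at least $I$.

Split every $f_e$ into its $K$ batch contributions, sharing the terms $|v|^2/2$ equally. The $i$-th part of the objective has Hessian of norm at most $\kappa/K$, and it is convex if $U_i$ is. Its gradient costs at most $s$ batch queries. So $s\,\mathcal K\log^C(4K\kappa/\delta)$ queries reduce the weighted distance $(\sum_e\omega_e|v_e-v_e^*|^2)^{1/2}$ by a factor $\delta$ in root mean square.

### C.2 The two operations of Algorithm 1

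Let $M$ be given by recursion (3), with the Hessians in (2) taken at arbitrary points. Then $M$ is admissible. All weights in its representation lie between $e^{-k}$ and $e^k$, and the proximal programs have size $k^{O(1)}$. Fix $\delta\le e^{-k}$.

**Proximal steps.** Start from $z=0$ and $c=\theta_0$, with all auxiliary variables zero. The objective is nonnegative, and its initial value is at most $e^{O(k)}(R+|y|)^2$. By strong convexity the initial weighted distance is at most $e^{O(k)}(R+|y|)$. So Appendix C.1 computes the replicas $(c(z)+z^l)_l$ with root-mean-square error $\delta(R+|y|)$.

**Gaussian vectors.** We use
$$M^{-1/2}=\frac2\pi\int_{\mathbb R}e^t(M+e^{2t}I)^{-1}\,dt .$$
At an eigenvalue $m$, the integrand with its prefactor equals $\pi^{-1}m^{-1/2}\,\mathrm{sech}(t-\frac12\log m)$. By Poisson summation, the trapezoidal rule with spacing $s$ has relative error at most $2\sum_{j\ge1}\mathrm{sech}(\pi^2j/s)$. The tails of the integrand decay exponentially. Hence $O(\log^2(1/\delta))$ nodes, all with $|t|\le C\log(1/\delta)$, approximate $M^{-1/2}$ to within $\delta/2$.

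At each node, $(M+e^{2t}I)^{-1}\xi$ is the minimizer of
$$\tfrac12|z|_M^2+\tfrac12e^{2t}|z-e^{-2t}\xi|^2,$$
which is a program. Solving these to relative accuracy $\delta^C$ gives $M^{-1/2}\xi$ with root-mean-square error $\delta|\xi|$.

Each of the two operations costs at most $\mathcal K\,(k\log(K/\delta))^C$ batch queries.

### C.3 Proof of Theorem 2

Run Algorithm 1 with the approximate operations above, and mark its quantities with a tilde. Choose
$$\log(1/\delta)=Ck\big(k+\log(R(1+\beta))\big).$$
There are at most $2(J+T)$ operations, so the number of queries is as stated. It remains to bound the error.

**The mass matrix.** Couple step 1 with its exact version through the same standard Gaussians, and put $\epsilon_j=\|\tilde M_j-M_j\|$. We use three stability facts.

- Inverses, square roots and the Schur complement (2) are $e^{O(k)}$-Lipschitz on matrices with spectrum in $[e^{-k},e^k]$.
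- By strong convexity, changing $(y,M)$ to $(\tilde y,\tilde M)$ moves the optimal replicas by at most $e^{O(k)}(|\tilde y-y|+|y|\,\|\tilde M-M\|)$.
- The Hessian $\nabla^2U$ is $\beta$-Lipschitz.

The Gaussian used in round $j$ is independent of $\epsilon_j$, and its expected norm is at most $\sqrt n\le e^k$. Hence
$$\mathbb E\epsilon_{j+1}\le(1+\beta)\,e^{O(k)}\,(\mathbb E\epsilon_j+\delta R),\qquad\epsilon_0=0 .$$
Since $J\le k$, our choice of $\delta$ and Markov's inequality give $\epsilon_J\le e^{-k/4}/20$ with probability at least $1-k^{-6}$.

On this event $0.95M_J\preceq\tilde M_J\preceq1.05M_J$, so $r(\tilde M_J,3k^{36})\le r(M_J,ek^{36})$. Off it, $r(\tilde M_J,3k^{36})\le n$. By Proposition 1, $\tilde M_J$ satisfies (4). The output $\theta$ of the *exact* steps 2 and 3, run with $\tilde M_J$, therefore satisfies (5).

**The dynamics.** Condition on $\tilde M_J$, and couple the exact and approximate versions of steps 2 and 3. The proximal map fixes $0$ and is nonexpansive in $|\cdot|_{\tilde M_J}$. So the exact iterates have root-mean-square norm $e^{O(k)}$. In that norm, the root-mean-square distance $\rho_t$ between $z_t$ and $\tilde z_t$ obeys
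$$\rho_t\le\rho_{t-1}+\delta e^{O(k)}(R+\rho_{t-1}).$$
Thus $\rho_t\le\delta e^{O(k)}R$ for all $t\le T$. The optimal replicas are $e^{O(k)}$-Lipschitz in $y_t$. It follows that
$$w:=\mathcal W_2(\tilde\theta,\theta)\le\delta e^{O(k)}R.$$

**Relative entropy.** The output $\tilde\theta$ contains an independent summand $\mathcal N(0,I/(\kappa k))$. Its Fisher information $I(\tilde\theta)$ is therefore at most $\kappa kd$. The HWI inequality for Lebesgue measure (Otto and Villani, 2000) gives
$$h(\theta)-h(\tilde\theta)\le w\sqrt{I(\tilde\theta)}\le w\sqrt{\kappa kd}.$$
By (5), Talagrand's inequality and $\mathbb E_\pi|\theta-\theta^*|^2\le d$, we have $\mathbb E|\theta-\theta^*|^2\le4d$. Smoothness of $U$ then gives
$$\mathbb EU(\tilde\theta)-\mathbb EU(\theta)\le2\kappa\sqrt d\,w+\kappa w^2/2 .$$
For our choice of $\delta$, these two errors sum to at most $\varepsilon d/2$. Together with (5), this gives $\mathrm{KL}(\tilde\theta\|\pi)\le\varepsilon d$. The Wasserstein bound follows from Talagrand's inequality. ∎

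*Remark (gradients only).* The quotient $(\nabla U_i(\theta+sv)-\nabla U_i(\theta))/s$ differs from $\nabla^2U_i(\theta)v$ by at most $\beta s|v|^2/(2K)$. The solvers perform a bounded number of updates with known Lipschitz constants. In exact arithmetic we may therefore take $s$ small enough to preserve all the error bounds above, and replace every Hessian–vector query by two gradient queries.
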